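\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\eqd}{\stackrel{d}{=}}

\title{Identification of generic and proportional hazards samples from the copula of two order statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_1,\ldots,X_n$ be independent continuous random variables with a common interval of support and $d$ distinct distribution functions. Suppose that these $d$ functions are locally algebraically independent, which is a generic condition. It is shown that the copula of any one pair of order statistics $(X_{i:n},X_{j:n})$ determines $n$, $i$, $j$ and all the parent distributions, up to relabelling and a common change of time. Uniqueness holds among all independent continuous samples, of any size, with at most $d$ distinct distributions. Within the proportional hazards model no genericity is needed: the copula always determines $n$, $i$, $j$ and the hazard ratios. Among independent continuous samples of a given size, the i.i.d.\ copula of a given pair occurs only in the i.i.d.\ case. For a generic sample with $n,i,j,d$ known, $N$ copies of the pair estimate every parent distribution at the rate $N^{-1/2}$, uniformly on compact subsets of the interior of the support.
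\end{abstract}

\section{Introduction}

Let $X_{1:n}\le\cdots\le X_{n:n}$ be the order statistics of independent continuous random variables $X_1,\ldots,X_n$. Any two of them are positively dependent; see {\em Boland et al.} (1996). When the $X_k$ are identically distributed, {\em Av\'erous, Genest and Kochar} (2005) showed that the copula of $(X_{i:n},X_{j:n})$ depends only on $i$, $j$ and $n$. For heterogeneous samples it also depends on the parent distributions, as discussed by {\em Navarro and Spizzichino} (2010).

The effect of heterogeneity is best understood in the proportional hazard rates (PHR) model. {\em Sathe} (1988) proved that, for exponential variables, the correlation between $X_{1:n}$ and $X_{j:n}$ is largest when the rates are equal. Following work on the two extremes by {\em Dolati, Genest and Kochar} (2008) and {\em Genest, Kochar and Xu} (2009), {\em Kochar} (2022) compared a PHR sample $X$ with an i.i.d.\ sample $Y$ in the more stochastically increasing order:
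\begin{equation}\label{kochar}
(X_{j:n}\mid X_{1:n})\prec_{\rm SI}(Y_{j:n}\mid Y_{1:n}),\qquad 2\le j\le n .
\end{equation}

Heterogeneity thus leaves a trace in the copula, and we ask how much of it can be read back. In reliability terms, we record the times of two failures in a system but not which components failed, and we want the life distributions of all the components. One order statistic cannot reveal heterogeneity, since every continuous law is the law of $Y_{i:n}$ for some i.i.d.\ sample.

Earlier identification results use more data or more structure. {\em Anderson and Ghurye} (1977) recover the parents from the maximum within parametric families. {\em Meilijson} (1981) and {\em Athey and Haile} (2002) use the identities of the failed components or of the winning bidder. {\em Lamy} (2012) dispenses with identities by using all $n$ order statistics. With two order statistics, {\em Song} (2004) treats i.i.d.\ samples of unknown size, and {\em Cho, Luo and Xiao} (2024) treat heterogeneous samples with a common additive effect when group identities are observed. {\em Luo and Xiao} (2023) identify mixtures of i.i.d.\ samples by using the finite rank of the law of consecutive order statistics on separated intervals. We start from the same device, applied to arbitrary ranks.

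We prove that two unlabelled order statistics of arbitrary ranks generically suffice, and that all the information except the time scale lies in their copula. Call the distinct parent distributions the {\em types} of the sample.

\begin{itemize}
\item If a sample with $d$ types is generic (Definition \ref{generic}), then the copula of any pair determines the sample size, the two ranks and all the parents, up to relabelling and a change of time. This holds among continuous samples with at most $d$ types (Theorem \ref{main}). If the $n$ parents are distinct, that class contains every continuous sample of size at most $n$.
\item For the pairs in \eqref{kochar} with $j\ge3$, the bound on the number of types can be dropped when the size and ranks are known and the generic sample has positive densities (Theorem \ref{ties}).
\item Within the PHR model the copula of any pair determines the size, the ranks and the hazard ratios, with no exceptional parameters (Theorem \ref{phr}).
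\item For a given size and ranks, the i.i.d.\ copula characterizes i.i.d.\ samples (Theorem \ref{iid}).
\item At a generic sample with $n,i,j,d$ known, recovery of the parents from the joint law is Lipschitz on compact sets inside the support (Theorem \ref{stable}).
\end{itemize}

Section 2 contains the definitions and a formula for the joint distribution. The results are proved in Section 3, where we also show that neither genericity nor the bound on the number of types can simply be omitted from Theorem \ref{main}.

\section{Preliminaries}

A {\em sample} always consists of independent real random variables. The sample $X$ has distribution functions $\bF=(F_1,\ldots,F_n)$, and we observe the ranks $1\le i<j\le n$. A second sample $Y$ has distribution functions $\bG=(G_1,\ldots,G_{n'})$ and ranks $1\le i'<j'\le n'$. Primes mark objects that belong to $Y$. We write $F_{r:n}$ for the distribution function of $X_{r:n}$, $e_r$ for the $r$th elementary symmetric polynomial, and $\one=(1,\ldots,1)$. Intervals have positive length.

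\begin{defn}\label{generic}
The sample $X$ is {\em regular} if the $F_k$ are continuous and all increase strictly from $0$ to $1$ on the same open interval $I$. It is {\em generic} if, in addition, there is an open interval $J\subseteq I$ such that its $d$ types are algebraically independent on every subinterval of $J$. That is, no nonzero real polynomial in the $d$ distinct distribution functions vanishes on such a subinterval.
\end{defn}

Among $d$-tuples of continuous distribution functions on $[0,1]$, with the uniform metric, the generic ones form a residual set. Indeed, fix a rational interval and a degree. Linear independence on that interval of the monomials up to that degree means that some determinant of their values is nonzero, which is an open and dense condition.

For concrete examples, suppose that the cumulative hazards of the types of a regular sample are analytic on $I$, and that every nontrivial integer combination of them tends to $\pm\infty$ at the right end of $I$. In any nonzero polynomial in the survival functions one monomial then dominates, so the sample is generic. This covers Weibull types with distinct shapes, and exponential types whose rates are linearly independent over $\mathbb Q$.

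\begin{defn}
The sample $X$ follows the {\em PHR model} with parameters $\lambda_1,\ldots,\lambda_n>0$ if $1-F_k=(1-F)^{\lambda_k}$ for a continuous distribution function $F$.
\end{defn}

For a vector $x$ and $A\subseteq\{1,\ldots,n\}$, put $x_A=\prod_{k\in A}x_k$ and $\bar x_A=\prod_{k\in A}(1-x_k)$. Let
\begin{equation}\label{h}
h_r(x)=\sum_{|A|\ge r}(-1)^{|A|-r}\binom{|A|-1}{r-1}x_A .
\end{equation}
By inclusion and exclusion, $h_r$ is the indicator of $\{\sum x_k\ge r\}$ on $\{0,1\}^n$. Hence $F_{r:n}=h_r(\bF)$. Define
$$
H(s,t)=P(X_{i:n}\le s,\ X_{j:n}>t),\qquad \cS=\{A: i\le |A|\le j-1\}.
$$
The event in $H$ says that at least $i$ observations are at most $s$ and at least $n-j+1$ exceed $t$. Multiply the two indicators, written as in \eqref{h}, and take expectations. For $s\le t$ this gives $H(s,t)=\Psi(\bF(s),\bF(t))$, where
\begin{equation}\label{psi}
\Psi(x,z)=\sum_{\substack{A,B\in\cS\\ A\subseteq B}}
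(-1)^{|A|-i+j-1-|B|}\binom{|A|-1}{i-1}\binom{n-|B|-1}{n-j}\,x_A\,\bar z_{B^c}.
\end{equation}

For a continuous sample, the {\em copula} $C$ of the pair is the distribution function of $(F_{i:n}(X_{i:n}),F_{j:n}(X_{j:n}))$. Thus
\begin{equation}\label{cop}
H(s,t)=F_{i:n}(s)-C(F_{i:n}(s),F_{j:n}(t))\quad\text{for all } s,t .
\end{equation}
A {\em change of time} replaces every $F_k$ by a distribution function $F_k\circ\theta$, where $\theta:\R\to[-\infty,\infty]$ is continuous and nondecreasing. By the formulas above, it does not change $C$.

Two real vector spaces will carry the argument:
$$
V(x)={\rm span}\{x_A:A\in\cS\},\qquad W(x)={\rm span}\{\bar x_{A^c}:A\in\cS\}.
$$
By \eqref{psi}, for every sample,
\begin{equation}\label{sections}
H(\cdot,t)\in V(\bF)\ \text{ on }(-\infty,t],\qquad H(s,\cdot)\in W(\bF)\ \text{ on }[s,\infty).
\end{equation}
The next lemma gives a converse. Let $\cT$ be the $d$-dimensional space of vectors $x\in\R^n$ such that $x_k=x_l$ whenever $F_k=F_l$.

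\begin{lemma}\label{weights}
Suppose that the types of $X$ are algebraically independent on an interval $L$, and let $A\in\cS$. There are finitely many points $s_l,t_l\in L$ and real numbers $a_l,b_l$ such that, for all $x\in\cT$,
\begin{equation}\label{w}
x_A=\sum_l a_l\Psi(x,\bF(t_l)),\qquad \bar x_{A^c}=\sum_l b_l\Psi(\bF(s_l),x).
\end{equation}
\end{lemma}

\begin{proof}
On $\cT$ the products $x_A$ and $\bar x_{A^c}$ depend only on the vector that counts the members of $A$ of each type. Collecting terms in \eqref{psi} gives $\Psi(x,z)=p(x)^{\top}Mq(z)$, where $p$ and $q$ list the distinct products and are both indexed by these count vectors. Because $A\subseteq B$ in \eqref{psi}, the matrix $M$ is triangular when the count vectors are ordered by their totals. Each diagonal entry is a sum of equal nonzero coefficients with $A=B$. So $M$ is invertible.

The entries of $q(\bF)$ are linearly independent on $L$, so the vectors $q(\bF(t))$, $t\in L$, span the whole space. This gives the first identity. The second follows in the same way from $p(\bF)$.
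\end{proof}

\section{Main results}

Lemma \ref{weights} recovers the spaces $V$ and $W$ from the joint law, but not their bases of products. The first two lemmas below show that the spaces, together with one margin, determine the individual factors. In both, $K$ is a field containing $\R$.

\begin{lemma}\label{field}
Let $x\in K^n$ have coordinates transcendental over $\R$.
\begin{enumerate}
\item[(a)] $V(x)$ and $W(x)$ together generate the field $\R(x)$ over $\R$.
\item[(b)] If a valuation $v$ of $\R(x)$ is nonnegative on $V(x)$ and $W(x)$, then $v(x_k)\ge0$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $E$ be the field generated. Since $1\le i\le n-1$, each ratio $x_k/x_l$ is a ratio of two products $x_A$ with $|A|=i$, and so lies in $E$. Hence $x_k^i\in E$, and likewise $(1-x_k)^{n-i}\in E$. Any conjugate $\tilde x$ of $x_k$ over $E$ therefore satisfies $\tilde x=\zeta x_k$ and $1-\tilde x=\xi(1-x_k)$ for roots of unity $\zeta,\xi$. Then $(\xi-\zeta)x_k=\xi-1$, and transcendence forces $\xi=\zeta=1$. Thus $x_k$ has no other conjugate, and $x_k\in E$.

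(b) Suppose that $v(x_k)<0$, so that also $v(1-x_k)<0$. The sets $P=\{l:v(x_l)\le0\}$ and $Q=\{l:v(1-x_l)\le0\}$ both contain $k$. They cover $\{1,\ldots,n\}$, because $x_l+(1-x_l)=1$. Hence $|P|\ge i$ or $|Q|\ge n-i$. In the first case $v(x_A)<0$ for a set $A\subseteq P$ of size $i$ containing $k$. In the second case $v(\bar x_D)<0$ for a set $D\subseteq Q$ of size $n-i$ containing $k$. Both contradict the hypothesis.
\end{proof}

\begin{lemma}\label{rigid}
Let $x\in K^n$ and $y\in K^{n'}$. Suppose that the distinct coordinates of $x$ are algebraically independent over $\R$, and that the same holds for $y$. If
$$
V(x)=V'(y),\qquad W(x)=W'(y),\qquad h_i(x)=h'_{i'}(y),
$$
then $(n',i',j')=(n,i,j)$ and $y$ is a permutation of $x$.
\end{lemma}

\begin{proof}
By Lemma \ref{field}(a), $\R(x)=\R(y)$. The ring $\R[x]$ is a polynomial ring in the distinct coordinates of $x$, and it contains $V'(y)$ and $W'(y)$. Apply Lemma \ref{field}(b) to $y$, with the valuation given by any irreducible polynomial of $\R[x]$. It follows that no $y_k$ has a denominator. So each $y_k$ is a nonconstant polynomial in $x$. By symmetry, each $x_k$ is a nonconstant polynomial in $y$.

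The elements of $V(x)$ have degree at most $j-1$ in $x$, and they include every $y_A$ with $|A|=j'-1$. Hence $j'\le j$. By symmetry $j'=j$, and then every $y_k$ has degree exactly one. By \eqref{h}, the degrees of $h_i(x)$ and $h'_{i'}(y)$ are $n$ and $n'$, so $n'=n$. The largest degrees in $W(x)$ and $W'(y)$ are $n-i$ and $n-i'$, so $i'=i$.

Every element of $V(x)$ vanishes to order at least $i$ at $x=0$. A product of $i$ polynomials of degree one can do so only if each factor vanishes there. Thus each $y_k$ is a linear form. Similarly, every element of $W(x)$ vanishes to order at least $n-j+1$ at $x=\one$, so $y_k=1$ at that point.

Finally, the terms of degree $n$ in $h_i(x)=h_i(y)$ give $\prod_k x_k=\prod_k y_k$. By unique factorization, $y_k=c_kx_{\sigma(k)}$ for a permutation $\sigma$ and constants $c_k$. Evaluation at $\one$ gives $c_k=1$.
\end{proof}

We first apply these lemmas to the joint law of the pair. Here $Y$ need not be continuous.

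\begin{theorem}\label{joint}
Let $X$ be generic with $d$ types, and let $Y$ be any sample with at most $d$ types. If $(Y_{i':n'},Y_{j':n'})\eqd(X_{i:n},X_{j:n})$, then $(n',i',j')=(n,i,j)$ and $\bG$ is a permutation of $\bF$.
\end{theorem}

\begin{proof}
For an open interval $L\subseteq J$, let $\mathfrak p(L)$ be the ideal of real polynomials that vanish at $(\bF(t),\bG(t))$ for all $t\in L$. The polynomial ring is Noetherian, so we can choose $L$ with $\mathfrak p(L)$ maximal among these ideals. Then
\begin{equation}\label{spread}
\text{a polynomial identity in $(\bF,\bG)$ valid on a subinterval of $L$ is valid on $L$.}
\end{equation}
The ideal $\mathfrak p(L)$ is prime. Indeed, if $PQ$ vanishes on $L$ and $P$ is nonzero at some point of $L$, then by right continuity $Q$ vanishes on a subinterval, and hence on $L$. So the restrictions $x=\bF|_L$ and $y=\bG|_L$ generate an integral domain. Let $K$ be its field of fractions.

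Split $L$ at a point $t_0$. Apply Lemma \ref{weights} on the right part, and use $H=H'$ and \eqref{sections}. This shows that $V(\bF)\subseteq V'(\bG)$ on the left part. By \eqref{spread}, $V(x)\subseteq V'(y)$. Exchanging the two parts gives $W(x)\subseteq W'(y)$.

Lemma \ref{field}(a) now gives $\R(x)\subseteq\R(y)$, so $\R(y)$ has transcendence degree at least $d$. Hence $Y$ has exactly $d$ types, and they are algebraically independent on $L$. By \eqref{spread}, they are so on every subinterval of $L$. We may therefore exchange the two samples to obtain the reverse inclusions. Equality of the first margins gives $h_i(x)=h'_{i'}(y)$. By Lemma \ref{rigid}, $(n',i',j')=(n,i,j)$ and, after relabelling, $\bG=\bF$ on $L$.

Since distinct types of $Y$ remain distinct on $L$, we have $\bG(t)\in\cT$ for every real $t$. Use \eqref{w} with the $t_l$ in the right part of $L$, where $\bF(t_l)=\bG(t_l)$. For $s\le t_0$ and $|A|=i$,
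$$
\prod_{k\in A}G_k(s)=\sum_l a_lH'(s,t_l)=\sum_l a_lH(s,t_l)=\prod_{k\in A}F_k(s).
$$
If $s\in I$, these products are positive. As $1\le i\le n-1$, the ratios $G_k(s)/F_k(s)$ are all equal, and their $i$th power is one. Thus $\bG(s)=\bF(s)$. The second identity in \eqref{w} gives the same conclusion on $I\cap[t_0,\infty)$. Monotonicity extends the equality from $I$ to $\R$.
\end{proof}

A copula allows the two coordinates to be transformed separately. The next lemma shows that, for order statistics, the two transformations must agree.

\begin{lemma}\label{time}
Let $X$ be regular and $Y$ continuous, and suppose that the two pairs have the same copula. Then $F_{i:n}^{-1}\circ G_{i':n'}$ and $F_{j:n}^{-1}\circ G_{j':n'}$ are the same function $\theta$, and
$$
(\theta(Y_{i':n'}),\theta(Y_{j':n'}))\eqd(X_{i:n},X_{j:n}).
$$
Here the inverses take values in the closure of $I$ in $[-\infty,\infty]$.
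\end{lemma}

\begin{proof}
With positive probability all the $X_k$ fall in any given subinterval of $I$. In particular, $F_{i:n}$ and $F_{j:n}$ are strictly increasing on $I$. Call the two functions in the statement $\theta_1$ and $\theta_2$. They are continuous and nondecreasing, and their ranges contain $I$. Equality of the copulas gives $(\theta_1(Y_{i':n'}),\theta_2(Y_{j':n'}))\eqd(X_{i:n},X_{j:n})$ and, by \eqref{cop}, $H'(s,t)=H(\theta_1(s),\theta_2(t))$. It also gives
$$
0=P(Y_{i':n'}>t,\ Y_{j':n'}\le t)=P(X_{i:n}>\theta_1(t),\ X_{j:n}\le\theta_2(t)).
$$
Hence $\theta_2(t)\le\theta_1(t)$ for all $t$.

Suppose that $\theta_2(t_0)<\theta_1(t_0)$, and put $L=(\theta_2(t_0),\theta_1(t_0))$. By \eqref{psi}, the kernel $H'(s,t)$ has finite rank on $\{s\le t_0\le t\}$. So $H$ has finite rank on $L\times L$. Take disjoint intervals $L_1<\cdots<L_m$ with endpoints in $L$. The matrix $[P(X_{i:n}\in L_a,\,X_{j:n}\in L_b)]_{a,b}$ is obtained by differencing $H$, so its rank is bounded independently of $m$. But it is triangular with a positive diagonal, and so has rank $m$. This contradiction proves that $\theta_1=\theta_2$.
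\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Let $X$ be generic with $d$ types, and let $Y$ be any continuous sample with at most $d$ types. The pairs $(X_{i:n},X_{j:n})$ and $(Y_{i':n'},Y_{j':n'})$ have the same copula if and only if $(n',i',j')=(n,i,j)$ and, after relabelling,
$$
G_k=F_k\circ\theta,\qquad k=1,\ldots,n,
$$
for a change of time $\theta$.
\end{theorem}

\begin{proof}
Sufficiency was noted in Section 2. For necessity, replace $X_k$ by $\arctan X_k$, so that $I$ is bounded, and take $\theta$ from Lemma \ref{time}. The variables $\theta(Y_k)$ form a sample with at most $d$ types, whose order statistics are the $\theta(Y_{r:n'})$. By Theorem \ref{joint}, the sizes and ranks agree and, after relabelling, $\theta(Y_k)\eqd X_k$. Now
$$
P(\theta(Y_k)<\theta(t))\le G_k(t)\le P(\theta(Y_k)\le\theta(t)),
$$
and both bounds equal $F_k(\theta(t))$ because $F_k$ is continuous.
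\end{proof}

\begin{remark}
If both samples are generic, no condition on the numbers of types is needed, since we may take for $X$ the one with more types.
\end{remark}

\begin{remark}
Regularity alone is not enough. Let $n\ge3$ and $a=(1,2,\ldots,n-1,-n(n-1)/2)$. On $[0,1]$ put $F_k(t)=(e^{a_kt}-1)/(e^{a_k}-1)$, and define $G_k$ in the same way with $-a_k$. Then
$$
G_k(t)-G_k(s)=e^{a_k(1-s-t)}\{F_k(t)-F_k(s)\}.
$$
Since $\sum a_k=0$, the products over $k$ agree. So $(X_{1:n},X_{n:n})\eqd(Y_{1:n},Y_{n:n})$, although both samples have $n$ types and $\bG$ is not a permutation of $\bF$.
\end{remark}

\begin{remark}\label{four}
Nor can the bound on the types of $Y$ always be dropped. For $t\ge2$, multiply the vectors
$$
\Big(\frac t2,\ \frac t2,\ \frac{t^2-1}3,\ \frac{t^2-1}3\Big),\qquad
\Big(\frac{t(t+1)}6,\ \frac{t(t-1)}2,\ \frac{t+1}3,\ t-1\Big)
$$
by $e^{4-2t}$. This gives the survival functions of two samples of size four, of which the first is generic. The products of the survival functions agree. For both samples the sum of the ratios $\bar F_k(s)/\bar F_k(t)$ equals $2e^{2(t-s)}(s+t)(st-1)/\{t(t^2-1)\}$. By \eqref{S} below, their first two order statistics have the same joint law.
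\end{remark}

For the other pairs in \eqref{kochar} this phenomenon does not occur.

\begin{theorem}\label{ties}
Let $X$ be generic, with each $F_k$ having a positive derivative on $J$, and let $3\le j\le n$. If $Y$ is any sample of size $n$ and $(Y_{1:n},Y_{j:n})\eqd(X_{1:n},X_{j:n})$, then $\bG$ is a permutation of $\bF$. If $Y$ is continuous and only the copulas agree, the same holds up to a change of time.
\end{theorem}

\begin{proof}
The second assertion follows from the first as in Theorem \ref{main}. Write $\bar\bF=\one-\bF$, and divide vectors coordinatewise. For $s\le t$ with $t\in I$,
\begin{equation}\label{S}
P(X_{1:n}>s,\ X_{j:n}>t)=S\big(\bar\bF(s)/\bar\bF(t)\big)\prod_k\bar F_k(t),
\end{equation}
where
\begin{equation}\label{S2}
S(r)=\sum_{a=0}^{j-1}e_a(r-\one)=\sum_{a=0}^{j-1}(-1)^{j-1-a}\binom{n-a-1}{n-j}e_a(r).
\end{equation}
These formulas hold for every $j\ge2$. Equality of the first margins gives $\prod\bar G_k=\prod\bar F_k>0$ on $I$.

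Choose $L$ as in the proof of Theorem \ref{joint}. Let $Z\subseteq\cT\times\R^n$ be the real Zariski closure of the curve $(\bar\bF(t),\bar\bG(t))$, $t\in L$. It is irreducible. By \eqref{spread} and \eqref{S}, any two points $(x,y)$ and $(\tilde x,\tilde y)$ of $Z$ with positive coordinates satisfy
\begin{equation}\label{Z}
\prod_k y_k=\prod_k x_k,\qquad S(y/\tilde y)=S(x/\tilde x).
\end{equation}
The distinct coordinates of $x$ are algebraically independent on $Z$. So, outside a proper algebraic subset, $Z$ is an analytic manifold whose projection to $\cT$ is a submersion; see {\em Bochnak, Coste and Roy} (1998). By right continuity the curve avoids that subset on some interval. Choose $t_0$ in this interval at which $\bG$ is differentiable, and let $U$ be a small connected neighbourhood in $Z$ of the corresponding point.

Use the coordinates $(-\log x,-\log y)$ on $U$, and let $(v,w)$ be a tangent vector. Since $\prod r_k-S(r)=\sum_{a\ge j}e_a(r-\one)$, the leading terms in \eqref{Z} give
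$$
e_1(w)=e_1(v),\qquad e_j(w)=e_j(v).
$$
The cone $\Gamma=\{e_1>0,\ldots,e_j>0\}$ is a connected component of $\{e_j>0\}$; see {\em G\aa rding} (1959) and {\em Caffarelli, Nirenberg and Spruck} (1985). The hazard rates at $t_0$ give a tangent vector with $v>0$ and $w\ge0$, and hence with $w\in\Gamma$. The tangent vectors to $U$ with $v>0$ form a connected set, so all of them have $w\in\Gamma$.

Take $v=\one$ and put $E_a=e_a(w)/\binom na$. The sequence $E_0,\ldots,E_j$ is positive, and it is log-concave by Newton's inequalities. Since $E_0=E_1=E_j=1$, we get $E_2=1$, and so $w=\one$. By linearity, $v=0$ implies $w=0$. After shrinking $U$, it is therefore the graph of an analytic map $\gamma$ in these coordinates, and $\gamma(\ell+c\one)=\gamma(\ell)+c\one$ for small $c$.

We may thus multiply $x$ and $y$ in \eqref{Z} by the same scalar near one. This separates the homogeneous parts in \eqref{S2}. As $j\ge3$, both $e_1$ and $e_2$ occur there, and we obtain
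\begin{equation}\label{powers}
\sum_k(y_k/\tilde y_k)^m=\sum_k(x_k/\tilde x_k)^m,\qquad m=1,2 .
\end{equation}
Fix $\ell$ and $v\in\cT$, and let $\phi(\tau)=\gamma(\ell+\tau v)$. Then $\sum_k e^{m\{\phi_k(\tau)-\phi_k(-\tau)\}}=\sum_k e^{2m\tau v_k}$. The coefficients of $\tau^2$ and $\tau^4$ give, at $\tau=0$,
$$
\sum_k(\phi_k^{(1)})^2=\sum_kv_k^2,\qquad
\sum_k\phi_k^{(1)}\phi_k^{(3)}+m^2\sum_k\{(\phi_k^{(1)})^4-v_k^4\}=0 .
$$
Using both values of $m$, we find $\sum\phi_k^{(1)}\phi_k^{(3)}=0$. The first equation holds for every $\ell$, and differentiating it twice in the direction $v$ now gives $\sum(\phi_k^{(2)})^2=0$. Hence $\gamma$ is affine. By \eqref{powers} with $m=1$ and the linear independence of exponentials, we can relabel so that $\bar G_k=c_k\bar F_k$ near $t_0$, with constants $c_k>0$.

Fix $s<t_0$. By \eqref{S} and algebraic independence near $t_0$, $S(\bar\bG(s)/(c_kx_k)_k)=S(\bar\bF(s)/x)$ identically in positive $x\in\cT$. Compare the first two power sums, as in \eqref{powers}. Within each type of $X$, the numbers $\bar G_k(s)/c_k$ have mean $\bar F_k(s)$ and variance zero. Thus $\bar G_k(s)=c_k\bar F_k(s)$, and letting $s\to-\infty$ gives $c_k=1$. For $t>t_0$ in $I$, the same argument applies to the numbers $1/\bar G_k(t)$. Hence $\bG=\bF$.
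\end{proof}

By reflection, Theorem \ref{ties} also holds for the ranks $(i,n)$ with $i\le n-2$. We do not know whether it holds when $2\le i<j\le n-1$.

We turn to the PHR model. If the parameters are linearly independent over $\mathbb Q$, Theorem \ref{main} shows that the copula of one pair characterizes the model among all continuous samples of size at most $n$. Parameters such as $1,2,\ldots,n$ are not generic. Within the model, however, there are no exceptions.

\begin{theorem}\label{phr}
Let $X$ and $Y$ follow PHR models with parameters $\lambda_1,\ldots,\lambda_n$ and $\mu_1,\ldots,\mu_{n'}$ and arbitrary continuous baselines. The pairs $(X_{i:n},X_{j:n})$ and $(Y_{i':n'},Y_{j':n'})$ have the same copula if and only if $(n',i',j')=(n,i,j)$ and $\mu$ is a positive multiple of a permutation of $\lambda$.
\end{theorem}

\begin{proof}
By a change of time, we may take both samples to be exponential. Sufficiency is then clear. Suppose that the copulas agree. The function $\theta$ of Lemma \ref{time} is an increasing analytic bijection of $(0,\infty)$, and $H'(s,t)=H(\theta(s),\theta(t))$. We first show that $\theta$ is linear.

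Write $\lambda(B)=\sum_{k\in B}\lambda_k$ and $\Lambda=\sum_k\lambda_k$. Let $\beta$ be the sum of the $n-j+1$ smallest $\lambda_k$, and define $\beta'$ similarly for $Y$. Expand \eqref{psi} in the exponentials $e^{-as}$. The largest exponent is $a=\Lambda-\beta$. It arises only from terms with $A=B$, $|A|=j-1$ and $\lambda(A)=\Lambda-\beta$, and these have a common sign. Its coefficient is therefore a nonzero multiple of $e^{-\beta t}$. Distinct exponentials in $s$ are linearly independent on $(0,1)$. Hence, for $t\ge1$, $e^{-\beta t}$ is a finite linear combination of functions $H(s_l,t)$ with $0<s_l<1$.

The same holds for $Y$. By \eqref{sections}, for large $t$ and hence for all $t>0$,
\begin{equation}\label{PQ}
e^{-\beta\theta(t)}=P(t),\qquad e^{-\beta't}=Q(\theta(t)),
\end{equation}
where $P\in W'(\bG)$ and $Q\in W(\bF)$. Thus $P(t)$ is a finite combination of functions $e^{-at}$ with $a\ge\beta'$, and $Q$ is such a combination with $a\ge\beta$. Let $p$ and $q$ be the largest exponents that occur in $P$ and $Q$.

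The entire function $P$ has countably many zeros. Choose a horizontal line in the complex plane that avoids them and meets a small disc about $t=1$ in which \eqref{PQ} holds. Continue $\theta=-\beta^{-1}\log P$ along this line; the second identity in \eqref{PQ} persists. As $\operatorname{Re}t\to-\infty$,
$$
\operatorname{Re}\theta(t)=\frac p\beta\operatorname{Re}t+O(1),\qquad
-\beta'\operatorname{Re}t=\log|Q(\theta(t))|=-q\operatorname{Re}\theta(t)+O(1).
$$
So $pq=\beta\beta'$. Since $p\ge\beta'$ and $q\ge\beta$, we get $p=\beta'$. Hence $P$ has a single term and $\theta$ is affine. As $\theta(0+)=0$, it is linear.

After rescaling $\mu$, the two pairs have the same law. Since $F_{r:n}(t)\sim e_r(\lambda)t^r$ as $t\downarrow0$, we have $i'=i$ and $j'=j$. By \eqref{h},
\begin{equation}\label{margin}
1-F_{j:n}(t)=e^{-\Lambda t}\sum_{|B|\le j-1}(-1)^{j-1-|B|}\binom{n-|B|-1}{n-j}e^{\lambda(B)t}.
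\end{equation}
The most rapidly decaying term, which has $B=\emptyset$, determines $\Lambda$ and $\binom{n-1}{j-1}$. As $j\ge2$, it follows that $n'=n$.

Arrange $\lambda$ and $\mu$ in increasing order. Suppose that they first differ at index $k$, say $\lambda_k<\mu_k$, and compare the coefficients of $e^{\lambda_kt}$ in the sums in \eqref{margin}. Subsets of $\{1,\ldots,k-1\}$ contribute equally for the two samples. For $\mu$ no other set contributes. For $\lambda$ the other contributing sets are the singletons $\{l\}$ with $l\ge k$ and $\lambda_l=\lambda_k$, each with coefficient $(-1)^j\binom{n-2}{n-j}\ne0$. This is a contradiction, so $\mu=\lambda$.
\end{proof}

The distribution-free property of {\em Av\'erous, Genest and Kochar} (2005) has the following converse. The use of Newton's inequalities for sums of Bernoulli variables is classical; see {\em Samuels} (1965).

\begin{theorem}\label{iid}
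Let $Y$ be any continuous sample of size $n$. If, for one pair $i<j$, the copula of $(Y_{i:n},Y_{j:n})$ is that of the same pair in a continuous i.i.d.\ sample of size $n$, then $Y_1,\ldots,Y_n$ are identically distributed.
\end{theorem}

\begin{proof}
Apply Lemma \ref{time} with $X$ i.i.d.\ uniform on $(0,1)$. Fix $0<p<1$, and let $B$ be the number of $k$ with $\theta(Y_k)\le p$. By Newton's inequalities, the sequence
$$
r_l=P(B=l)\Big/\Big\{\binom nl p^l(1-p)^{n-l}\Big\},\qquad 0\le l\le n,
$$
is log-concave, and it has no internal zeros. Equality of the two margins says that its binomially weighted mean is one on each of the blocks $[0,i-1]$, $[i,j-1]$ and $[j,n]$. The interval $\{l:r_l\ge1\}$ therefore meets every block, and so contains $i-1,\ldots,j$. The mean on the middle block gives $r_i=1$. Log-concavity then gives $r_{i-1}=r_{i+1}=1$ and $r_l\le1$ for all $l$. Hence every $r_l$ equals one, and $B$ is binomial.

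Factoring its generating function shows that $P(\theta(Y_k)\le p)=p$ for each $k$. As in the proof of Theorem \ref{main}, $G_k=\theta$ for every $k$.
\end{proof}

The order in \eqref{kochar} implies the pointwise order of the copulas. By Theorem \ref{iid}, the resulting bound on Spearman's rho is strict unless all the hazard rates are equal.

Finally, we show that the recovery in Theorem \ref{joint} is stable. For a sample $Y$ of size $n$, let $\Delta(\bG)$ be the uniform distance between the joint distribution functions of $(Y_{i:n},Y_{j:n})$ and $(X_{i:n},X_{j:n})$.

\begin{theorem}\label{stable}
Let $X$ be generic with $d$ types, and let $D\subset I$ be compact. There is a constant $c$, depending on $\bF,i,j$ and $D$, such that every sample $Y$ of size $n$ with at most $d$ types satisfies
$$
\min_{\sigma}\max_k\sup_{t\in D}|G_{\sigma(k)}(t)-F_k(t)|\le c\,\Delta(\bG),
$$
where $\sigma$ ranges over permutations.
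\end{theorem}

\begin{proof}
Applying $\arctan$, we may assume that all samples lie in a fixed compact interval. Shrinking $J$ and enlarging $D$, we may assume that $J\subseteq D$. Suppose that the inequality fails for $\bG^m$ with $c=m$, for $m=1,2,\ldots$. Then $\Delta(\bG^m)\to0$. Along a subsequence, the partition of the indices into types is fixed and $\bG^m$ converges weakly. By Theorem \ref{joint}, after relabelling, the limit is $\bF$. So the partition is that of $\bF$, and the convergence is uniform because $\bF$ is continuous.

Let $\varepsilon_m$ be the uniform norm of $\bG^m-\bF$ on $D$, and put $u^m=(\bG^m-\bF)/\varepsilon_m$. This function takes values in $\cT$. We have $\varepsilon_m\to0$ and $\Delta(\bG^m)/\varepsilon_m\to0$. By Taylor's formula, uniformly for $s\le t$ in $D$,
\begin{equation}\label{lin}
\begin{gathered}
\nabla_x\Psi(\bF(s),\bF(t))\cdot u^m(s)+\nabla_z\Psi(\bF(s),\bF(t))\cdot u^m(t)\to0,\\
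\nabla h_i(\bF(s))\cdot u^m(s)\to0 .
\end{gathered}
\end{equation}
Fix $s_0<t_0$ in $J$. For each $A\in\cS$ take the points in \eqref{w} from $J$, with $t_l>t_0$ and $s_l<s_0$. Pass to a subsequence along which $u^m$ converges at these finitely many points. Differentiating \eqref{w} and using \eqref{lin}, we obtain, uniformly for $s\le t_0$ in $D$,
\begin{equation}\label{lin2}
\bF(s)_A\sum_{k\in A}\frac{u^m_k(s)}{F_k(s)}
=-\sum_l a_l\nabla_z\Psi(\bF(s),\bF(t_l))\cdot u^m(t_l)+o(1).
\end{equation}
The right side converges uniformly to an element of $V(\bF)$. For $1\le r\le n-1$, each coordinate of a vector is a fixed linear combination of its sums over the sets of size $r$. Hence $u^m$ converges uniformly on $D\cap(-\infty,t_0]$. The analogous formula for $W$ gives uniform convergence on $D\cap[s_0,\infty)$. The limit $u$ therefore has norm one on $D$.

On $(s_0,t_0)$ we may treat the distinct coordinates of $x=\bF$ as indeterminates. We have shown that, for $A\in\cS$,
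$$
x_A\sum_{k\in A}\frac{u_k}{x_k}\in V(x),\qquad
\bar x_{A^c}\sum_{k\notin A}\frac{u_k}{1-x_k}\in W(x).
$$
So $u_k$ is a rational function whose denominator divides both a monomial in the $x_l$ and a monomial in the $1-x_l$. It is therefore a polynomial. The first relation with $|A|=j-1$ shows that $u_k/x_k$ has degree at most zero, so $\deg u_k\le1$. With $|A|=i$ it shows that $u_k/x_k$ has nonnegative order at $x=0$, so $u_k$ is a linear form. In the same way, the second relation with $|A|=j-1$ shows that $u_k$ vanishes at $x=\one$.

The terms of degree $n$ in $\nabla h_i(x)\cdot u=0$ give $\sum_k u_k/x_k=0$. Indices of the same type contribute equal terms, so $x_k$ divides $u_k$. Thus $u_k$ is a constant multiple of $x_k$ that vanishes at $\one$. Hence $u=0$ on $(s_0,t_0)$.

Now use \eqref{lin2} and its analogue again, with the $t_l$ in the right half of $(s_0,t_0)$ and the $s_l$ in the left half. They give $u=0$ throughout $D$, which is a contradiction.
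\end{proof}

Suppose that $X$ is generic, that $n,i,j,d$ are known, and that we observe $N$ independent copies of $(X_{i:n},X_{j:n})$. Among samples of size $n$ with at most $d$ types, choose $\widehat\bF$ to minimize, to within $1/N$, the uniform distance between the joint distribution function of its pair and the empirical one. The empirical distribution function is within $O_P(N^{-1/2})$ of the true one, so $\Delta(\widehat\bF)=O_P(N^{-1/2})$. Theorem \ref{stable} then gives, for every compact $D\subset I$,
$$
\min_\sigma\max_k\sup_{t\in D}|\widehat F_{\sigma(k)}(t)-F_k(t)|=O_P(N^{-1/2}).
$$
This is the rate that one would obtain by observing every component with its label.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Anderson, T. W. and Ghurye, S. G. (1977). Identification of parameters by the distribution of a maximum random variable. {\em J. Roy. Statist. Soc. B} {\bf 39}, 337--342.
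\item Athey, S. and Haile, P. A. (2002). Identification of standard auction models. {\em Econometrica} {\bf 70}, 2107--2140.
\item Av\'erous, J., Genest, C. and Kochar, S. C. (2005). On the dependence structure of order statistics. {\em J. Multivariate Anal.} {\bf 94}, 159--171.
\item Bochnak, J., Coste, M. and Roy, M.-F. (1998). {\em Real Algebraic Geometry}. Springer.
\item Boland, P. J., Hollander, M., Joag-Dev, K. and Kochar, S. (1996). Bivariate dependence properties of order statistics. {\em J. Multivariate Anal.} {\bf 56}, 75--89.
\item Caffarelli, L., Nirenberg, L. and Spruck, J. (1985). The Dirichlet problem for nonlinear second order elliptic equations, III. {\em Acta Math.} {\bf 155}, 261--301.
\item Cho, J., Luo, Y. and Xiao, R. (2024). Deconvolution from two order statistics. arXiv:2403.17777.
\item Dolati, A., Genest, C. and Kochar, S. C. (2008). On the dependence between the extreme order statistics in the proportional hazards model. {\em J. Multivariate Anal.} {\bf 99}, 777--786.
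\item G\aa rding, L. (1959). An inequality for hyperbolic polynomials. {\em J. Math. Mech.} {\bf 8}, 957--965.
\item Genest, C., Kochar, S. C. and Xu, M. (2009). On the range of heterogeneous samples. {\em J. Multivariate Anal.} {\bf 100}, 1587--1592.
\item Kochar, S. (2022). Dependence comparisons of order statistics in the proportional hazards model. arXiv:2202.07874.
\item Lamy, L. (2012). The econometrics of auctions with asymmetric anonymous bidders. {\em J. Econometrics} {\bf 167}, 113--132.
\item Luo, Y. and Xiao, R. (2023). Identification of auction models using order statistics. arXiv:2205.12917.
\item Meilijson, I. (1981). Estimation of the lifetime distribution of the parts from the autopsy statistics of the machine. {\em J. Appl. Probab.} {\bf 18}, 829--838.
\item Navarro, J. and Spizzichino, F. (2010). On the relationships between copulas of order statistics and marginal distributions. {\em Statist. Probab. Lett.} {\bf 80}, 473--479.
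\item Samuels, S. M. (1965). On the number of successes in independent trials. {\em Ann. Math. Statist.} {\bf 36}, 1272--1278.
\item Sathe, Y. S. (1988). On the correlation coefficient between the first and the $r$th smallest order statistics based on $n$ independent exponential random variables. {\em Comm. Statist. Theory Methods} {\bf 17}, 3295--3299.
\item Song, U. (2004). Nonparametric estimation of an eBay auction model with an unknown number of bidders. Working paper, University of British Columbia.
\end{list}

\end{document}
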